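# A Short Proof of the Surprise Thresholds for Elections with Filter Bubbles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sunil and Nath study two-candidate elections in which each voter predicts the winner from a media forecast and from their neighbours in a directed stochastic block model. Their main result gives thresholds that decide whether each class of voters is surprised, when the parameters are fixed, the electorate is large and the weight of the media is proportional to its size. We give a short, self-contained proof that uses no concentration inequality. Each threshold is the point at which the derivative of one generating function changes sign. The same few lines cover both classes of voters and both sides of each threshold, with an exponentially small probability of error whenever the parameters are off the threshold. They also cover media of sublinear weight, where we show that the original claim about minority voters needs an additional hypothesis.

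**Keywords:** Filter bubble · Surprise in elections · Generating functions

## 1 Introduction

The Brexit referendum and the 2016 US presidential election ended in results that many voters had not expected. One proposed explanation is the filter bubble [8]. People mostly hear from those who agree with them, so the losing side can believe that it is ahead. Newspapers and polls may correct this impression, or may add an error of their own.

Sunil and Nath [9] model the competition between these two sources of information. For an influential media source, they find one threshold for the supporters of the winner and another for the supporters of the loser. In a large election, with high probability, a whole class predicts correctly on one side of its threshold and incorrectly on the other. This note gives a simpler proof of that result.

### 1.1 Related work

The notion of surprise used here comes from Dey, Kothari and Nath [3], whose voters correct their observations using estimated connection probabilities. Gallo and Langtry [5] explain unexpected election results through confirmation bias in social learning.

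The two-candidate proofs in [3] and [9] follow the same plan. They centre a sum of indicators, apply Hoeffding's inequality [6] at a deviation of about $n^{3/4}$, and compare this deviation with the mean. The opposite side of the threshold is handled with a two-sided bound. We know of no other proof of the results of [9].

Our tools are classical. Bounding a probability by an exponential moment goes back to Bernstein, Cramér and Chernoff [1]. The form with powers of a real number appears in Chvátal [2], and Mulzer [7] surveys this and other approaches to tail bounds. The observation that a first derivative already gives exponential decay is a standard step in large deviation theory; see Durrett [4, Section 2.7]. We claim none of these ideas as new, and the proof below does not invoke any result from these works.

### 1.2 Our contribution

We prove Theorems 1 and 2 and Corollary 1 of [9], with their original hypotheses and bounds, through a single calculation. The generating function of a voter's perceived margin is an explicit product, whose $n$-th root tends to a function $g$ with $g(1)=1$. Off the threshold we have $g'(1)\ne0$, so $g$ drops below $1$ on one side of that point. This is all the analysis that is needed.

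Hoeffding's inequality also starts from an exponential moment. Its proof then needs a second-order bound on that moment and an optimisation over the parameter. We need neither step. The centring, the auxiliary deviation $n^{3/4}$, the two-sided bound and the separate treatment of the two classes also disappear.

The same calculation proves Theorem 3 of [9], on uninfluential media. It shows that Theorem 4 of [9] is false as stated, and gives a corrected version.

## 2 Model

We recall the model of [9]. The parameters $p,q,\epsilon,\delta$ below are fixed as the number of voters $n$ grows.

### 2.1 Voter model

There are two candidates, $a_1$ and $a_2$, and $H_k$ is the set of voters who support $a_k$. For some $\epsilon\in(0,\frac12)$,

$$|H_1|=n\left(\tfrac12+\epsilon\right),\qquad |H_2|=n\left(\tfrac12-\epsilon\right).$$

Thus $a_1$ wins. We call $H_1$ the majority and $H_2$ the minority.

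### 2.2 Voter connection model

A voter $i\in H_k$ observes another voter $j\in H_l$ with probability $p_{kl}$, independently over ordered pairs $(i,j)$. Here $p_{11}=p_{22}=p$ and $p_{12}=p_{21}=q$, with $0\le q<p\le1$. Let $X_{ij}$ be the indicator that $i$ observes $j$. Voters know their own votes, so we set $X_{ii}=1$.

### 2.3 Voters' winner perception model

Voter $i$ sees $S_{i,l}=\sum_{j\in H_l}X_{ij}$ votes for $a_l$. Starting from a Beta prior with parameters $\alpha$ and $\beta$, the voter estimates the vote share of $a_1$ as

$$\frac{\alpha+S_{i,1}-1}{\alpha+\beta+S_{i,1}+S_{i,2}-2}.$$

The prediction $Z_i$ is $a_1$ if this exceeds $\frac12$, and $a_2$ otherwise. Clearing the denominator, which is positive once $\alpha+\beta>1$, gives

$$Z_i=a_1\iff D_i>0,\qquad\text{where } D_i=\alpha-\beta+S_{i,1}-S_{i,2}.\tag{1}$$

This is equation (4) of [9], and we take it as the prediction rule throughout. We call $D_i$ the *perceived margin*. Voter $i$ is *surprised* if $Z_i=a_2$.

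### 2.4 Traditional media model

The media has weight $t=t(n)\ge0$ and bias $\delta\in[-(\frac12-\epsilon),\frac12+\epsilon]$ towards the loser. These determine the prior:

$$\alpha=t\left(\tfrac12+\epsilon-\delta\right),\qquad \beta=t\left(\tfrac12-\epsilon+\delta\right).$$

In particular, $\alpha-\beta=2t(\epsilon-\delta)$. The media is *influential* if $t=cn$ for a constant $c>0$. It is *uninfluential* if $t=an^\gamma$ for constants $a>0$ and $\gamma\in(0,1)$.

## 3 Theoretical analysis

In both media regimes, $t/n$ tends to a finite limit $c\ge0$. For each class $k\in\{1,2\}$, define

$$\mu_k=2c(\epsilon-\delta)+\left(\tfrac12+\epsilon\right)p_{k1}-\left(\tfrac12-\epsilon\right)p_{k2}.\tag{2}$$

The three terms are the contributions, per head of the electorate, of the media, the observed majority voters and the observed minority voters.

### 3.1 Influential media - Results

The following theorem says that the sign of $\mu_k$ decides the prediction of the whole class $H_k$. We allow $c=0$ so that it also applies in Section 3.2.

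**Theorem 1.** *Suppose that $t/n\to c\in[0,\infty)$, and let $k\in\{1,2\}$ satisfy $\mu_k\neq0$. Put $w=a_1$ if $\mu_k>0$, and $w=a_2$ if $\mu_k<0$. There is a constant $\rho\in(0,1)$ such that, for all sufficiently large $n$,*

$$P(Z_i\ne w)\le\rho^n\quad\text{for each } i\in H_k,$$

*and all voters of $H_k$ predict $w$ with probability at least $1-|H_k|\rho^n$.*

*Proof.* For $z>0$, define the positive functions

$$f_1(z)=1-p_{k1}+p_{k1}z,\qquad f_2(z)=1-p_{k2}+p_{k2}z^{-1},$$

$$g(z)=z^{2c(\epsilon-\delta)}\,f_1(z)^{\frac12+\epsilon}\,f_2(z)^{\frac12-\epsilon}.$$

Each factor of $g$ equals $1$ at $z=1$, so $g(1)=1$ and, by the product rule, $g'(1)=\mu_k$. We can therefore fix $z$ with $g(z)<1$, taking $z<1$ if $\mu_k>0$ and $z>1$ if $\mu_k<0$. Fix also $\rho\in(g(z),1)$.

Let $i\in H_k$. With either choice of $z$, rule (1) shows that $Z_i\ne w$ implies $z^{D_i}\ge1$. Hence, by independence,

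$$P(Z_i\ne w)\le E\left[z^{D_i}\right]=C\,z^{2t(\epsilon-\delta)}\,f_1(z)^{|H_1|}\,f_2(z)^{|H_2|}.\tag{3}$$

The constant $C$ accounts for the voter's own vote: it is $z/f_1(z)$ if $k=1$, and $z^{-1}/f_2(z)$ if $k=2$. The right side of (3) does not depend on $i$, and its $n$-th root tends to $g(z)<\rho$. It is therefore at most $\rho^n$ for large $n$. Summing over $i\in H_k$ gives the last claim. ∎

To recover the main result of [9], write $\eta_n=e^{-2\sqrt{n-1}}$ and

$$L=\frac{q(1-2\epsilon)-4c(\epsilon-\delta)}{1+2\epsilon},\qquad U=\frac{q(1+2\epsilon)+4c(\epsilon-\delta)}{1-2\epsilon}.$$

**Corollary 1** (Theorems 1 and 2 and Corollary 1 of [9])**.** *Let $t=cn$ for a constant $c>0$. For sufficiently large $n$, the following lower bounds hold on the probability of making the listed prediction.*

| Class | Condition | Prediction | Each voter | Whole class |
|---|---|---|---|---|
| $H_1$ | $p>L$ | $a_1$ (unsurprised) | $1-\eta_n$ | $1-(\frac12+\epsilon)n\eta_n$ |
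| $H_1$ | $p<L$ | $a_2$ (surprised) | $1-2\eta_n$ | $1-(1+2\epsilon)n\eta_n$ |
| $H_2$ | $p<U$ | $a_1$ (unsurprised) | $1-\eta_n$ | $1-(\frac12-\epsilon)n\eta_n$ |
| $H_2$ | $p>U$ | $a_2$ (surprised) | $1-2\eta_n$ | $1-(1+2\epsilon)n\eta_n$ |

*If $L<p<U$, then with probability at least $1-n\eta_n$ no voter is surprised.*

*Proof.* By (2), $\mu_1=(\frac12+\epsilon)(p-L)$ and $\mu_2=(\frac12-\epsilon)(U-p)$. Since $\rho^n\le\eta_n$ for large $n$, Theorem 1 gives the bounds $1-\eta_n$ and $1-|H_k|\eta_n$ in every row. These are at least the listed bounds. For the last claim, add the failure probabilities of the first and third rows. ∎

We make two remarks.

1. The factor $2$ in the second and fourth rows is unnecessary. In [9] it comes from the two-sided bound.
2. Theorem 1 replaces $\eta_n$ by the smaller quantity $\rho^n$. Hoeffding's inequality at a deviation of order $n$ would also give exponential decay, with a rate in closed form. Corollary 1 does not need the value of the rate, which is why a first derivative suffices.

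### 3.2 Uninfluential media - Results

An uninfluential media source is the case $c=0$ of Theorem 1. The majority then predicts correctly. The minority is misled only if the filter bubble is strong enough to hide the margin of victory.

**Corollary 2.** *Let $t=an^\gamma$ for constants $a>0$ and $\gamma\in(0,1)$. For sufficiently large $n$, each of the following statements holds for any one voter of the class $H_k$ concerned with probability at least $1-\eta_n$, and for the whole class with probability at least $1-|H_k|\eta_n$.*

- *(a) Majority voters are unsurprised.*
- *(b) If $p(1-2\epsilon)>q(1+2\epsilon)$, minority voters are surprised.*
- *(c) If $p(1-2\epsilon)<q(1+2\epsilon)$, minority voters are unsurprised.*

*Proof.* With $c=0$, we have $2\mu_1=p(1+2\epsilon)-q(1-2\epsilon)>0$ and $2\mu_2=q(1+2\epsilon)-p(1-2\epsilon)$. Apply Theorem 1, and use $\rho^n\le\eta_n$ for large $n$. ∎

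Part (a) is Theorem 3 of [9]. Theorem 4 of [9] asserts that minority voters are surprised with high probability whenever $p>q$, and part (c) shows that this is false. For example, take $\epsilon=\frac14$, $p=0.3$ and $q=0.2$. A minority voter then sees about $0.15n$ supporters of the winner and only $0.075n$ supporters of the loser.

Part (b) supplies the missing hypothesis. Its threshold agrees with the one in [3, Theorem 2] when the voter's two estimated connection probabilities are equal. The error in [9] does not affect the results there on influential media.

## 4 Conclusion

The surprise thresholds of Sunil and Nath follow from one product formula and the sign of one derivative. The argument applies to fixed parameters with $\mu_k\ne0$ and to any media weight for which $t/n$ has a finite limit. It makes no claim at the threshold $\mu_k=0$, where lower-order terms matter.

## References

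1. H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics* 23:493–507, 1952.
2. V. Chvátal. The tail of the hypergeometric distribution. *Discrete Mathematics* 25:285–287, 1979.
3. P. Dey, P. K. Kothari and S. Nath. Surprise in elections. arXiv:1801.10110, 2018.
4. R. Durrett. *Probability: Theory and Examples*, 5th edition. Cambridge University Press, 2019.
5. E. Gallo and A. Langtry. Social networks, confirmation bias and shock elections. arXiv:2011.00520, 2020.
6. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30, 1963.
7. W. Mulzer. Five proofs of Chernoff's bound with applications. arXiv:1801.03365, 2018.
8. E. Pariser. *The Filter Bubble: What the Internet Is Hiding from You*. Penguin Press, 2011.
9. Massand Sagar Sunil and Swaprava Nath. Quantifying filter bubbles: Analyzing surprise in elections. arXiv:1811.09458, 2018.
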